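# On the Generic Equivalence of the BCQ and the PLV Property for Infinite Systems of Convex Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The basic constraint qualification (BCQ) for an infinite convex system does not imply the Pshenichnyi–Levin–Valadier (PLV) property, even under the Slater condition. We determine when perturbation removes this gap. Consider $g_i(x)\le a(x)$, $i\in I$, on a finite-dimensional closed convex set, where $\sup_i g_i$ is continuous and $a$ ranges over a finite-dimensional space of affine functions containing the constants. If at most three variables are left unperturbed, then for almost every $a$ the BCQ and the PLV property are equivalent at all boundary points. With four unperturbed variables the equivalence can fail for every $a$. In each infinite-dimensional reflexive space it can fail on a whole ball of affine perturbations. The main tool is a Morse–Sard theorem for differences of convex functions that are perturbed linearly in all but two variables. It also extends a theorem of Larman and Rogers on boundary segments of convex bodies from hyperplanes to subspaces of codimension two.

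**Keywords** system of convex inequalities, basic constraint qualification, PLV property, Morse–Sard theorem, best approximation

**MR(2020) Subject Classification** 90C34, 90C25; 52A20, 26B25, 41A65

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Let $\{g_i:i\in I\}$ be continuous convex functions on $X$ whose supremum $G$ is finite and continuous. To each continuous affine function $a$ we attach the system
$$g_i(x)\le a(x),\qquad i\in I. \tag{SCI$_a$}$$

The BCQ says that the subgradients of the active constraints generate the normal cone of the solution set. The PLV property, studied in [1, 2], says that their convex hull is the whole subdifferential of the sup-function. Ye and Li [3] introduced an intermediate condition, the CPLV property, in which the convex hull is replaced by the conical hull. They proved that it is equivalent to the BCQ under a Slater-type condition, and observed that the PLV property cannot take its place [3, Proposition 3.3 and Remark 3.2].

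On the real line the gap is easily understood. It opens at a kink of an increasing sup-function when the active constraints supply only one of the two slopes. This happens at countably many levels at most, so almost any change of the right-hand side closes it. In higher dimensions the kinks may meet every level set, and the following question arises: *for almost every perturbation $a$, are the BCQ, the CPLV property and the PLV property equivalent at all boundary points simultaneously?*

Suppose that $C$ is finite-dimensional. Let $V$ be a finite-dimensional linear space of continuous affine functions that contains the constants. The number of unperturbed variables is
$$d:=\dim\{v\in\operatorname{span}(C-C):\ a(v)=a(0)\ \text{for all }a\in V\}. \tag{1.1}$$
We prove that the answer is affirmative for every system if $d\le 3$, and we find the sharp bound for the Hausdorff dimension of the exceptional set (Theorems 4.1 and 4.2). If $C=X=\mathbb R^n$ and $d\ge4$, there is a countable differentiable system for which every $a\in V$ is exceptional. Thus constant perturbations suffice in $\mathbb R^n$ exactly when $n\le3$. In an infinite-dimensional reflexive space even the family of all affine perturbations is insufficient (Theorem 4.3).

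Earlier genericity theorems treat finite smooth systems [4], finite definable systems [5], or convex functions perturbed in all linear directions [6]. We allow arbitrary convex data and fewer parameters, and this leads to a question in convex geometry. Ewald, Larman and Rogers [7] proved that the directions of the segments on the boundary of a convex body form a null set; see [8] for a refinement. Larman and Rogers [9] obtained the analogue for directions in a fixed hyperplane. Pavlica and Zajíček [10] related such questions to tangent hyperplanes of d.c. functions (differences of convex functions) and studied directions in other subspaces. The Morse–Sard theorem for d.c. functions of two variables is due to Landis [11] and to Pavlica and Zajíček [12].

The case $d=3$ requires a common extension of these results, namely Theorem 3.1, in which the d.c. function depends on arbitrarily many linearly perturbed variables and on two unperturbed ones. Here the covering method of [7] gives no decay, and we combine it with a blow-up argument and an induction. To the best of our knowledge Theorem 3.1 is new as soon as one variable is perturbed. In the last section we apply the results to constrained best approximation, and to segments parallel to a subspace of codimension two.

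## 2 Preliminaries

The linear part of an affine function $a$ is denoted by $\nabla a$. We write $N_C(x)$ for the normal cone, $\partial f$ for the subdifferential, $\partial_\varepsilon f$ for the $\varepsilon$-subdifferential and $f^*$ for the conjugate. An affine function $\ell$ *supports* $f$ at $z$ if $\ell\le f$ and $\ell(z)=f(z)$. Standard facts from convex analysis can be found in [13]. Put
$$K_a:=\{x\in C:G(x)\le a(x)\},\qquad \Sigma_a:=\{x\in C:G(x)=a(x)\}.$$
The set $\Sigma_a$ contains every point of $C$ on the boundary of the solution set of (SCI$_a$). For $x\in\Sigma_a$ let $I(x):=\{i:g_i(x)=G(x)\}$ and
$$P_a(x):=N_C(x)+\partial G(x)-\nabla a,\qquad D_a(x):=\operatorname{conv}\bigcup_{i\in I(x)}\big(\partial g_i(x)-\nabla a\big).$$
As in [3], adding an empty set to $N_C(x)$ is understood to leave it unchanged.

**Definition 2.1** ([1–3]) *Let $x\in\Sigma_a$. Relative to $C$, the system (SCI$_a$) satisfies at $x$*

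(a) *the BCQ if $N_{K_a}(x)\subseteq N_C(x)+\operatorname{cone}D_a(x)$;*

(b) *the CPLV property if $P_a(x)\subseteq N_C(x)+\operatorname{cone}D_a(x)$;*

(c) *the PLV property if $P_a(x)\subseteq N_C(x)+D_a(x)$.*

*Taking the weak\* closures of the right-hand sides defines the Abadie CQ, the weak CPLV property and the weak PLV property, respectively.*

By the *Slater condition* we mean that $G<a$ at some point of $C$. It implies
$$N_{K_a}(x)=N_C(x)+\operatorname{cone}(\partial G(x)-\nabla a),\qquad x\in\Sigma_a. \tag{2.1}$$

**Definition 2.2** *A point $x\in\Sigma_a$ is nondegenerate if there is $e\in X$ such that $\langle y,e\rangle=1$ for all $y\in P_a(x)$. The perturbation $a$ is regular if all points of $\Sigma_a$ are nondegenerate, and critical otherwise.*

These notions depend only on $G$ and $C$, and not on the family that represents $G$.

**Proposition 2.1** *If $x\in\Sigma_a$ is nondegenerate, then the Slater condition holds, and at $x$*
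$$\text{BCQ}\iff\text{CPLV}\iff\text{PLV},\qquad \text{Abadie CQ}\iff\text{weak CPLV}\iff\text{weak PLV}. \tag{2.2}$$

*Proof* Since $0\notin P_a(x)$, the point $x$ does not minimize $G-a$ on $C$. Hence the Slater condition holds, and (2.1) gives the first equivalence in each chain.

As $N_C(x)$ is a cone, $e$ annihilates it. Therefore $\langle\cdot,e\rangle=1$ on $\partial G(x)-\nabla a$, and in particular on $D_a(x)$. If $I(x)=\emptyset$, all six properties fail, so assume $I(x)\ne\emptyset$. Let $y\in P_a(x)$. If $y=\nu+\lambda y'$ with $\nu\in N_C(x)$, $\lambda\ge0$ and $y'\in D_a(x)$, then evaluation at $e$ gives $\lambda=1$. If $y$ is the weak\* limit of a net $\nu_\alpha+\lambda_\alpha y'_\alpha$ of such sums, then $\lambda_\alpha\to1$, and so $\nu_\alpha/\lambda_\alpha+y'_\alpha\to y$. Thus the (weak) CPLV property implies the (weak) PLV property. The converse implications are trivial. ∎

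## 3 A Morse–Sard Theorem with Linear Parameters

In this section $\mathbb R^m=\mathbb R^k\times\mathbb R^q$, with points $z=(s,t)$ and closed unit ball $B$. Put $U:=\mathbb R^k\times\{0\}$, and let $\mathcal A_k\cong\mathbb R^{k+1}$ be the space of affine functions that depend only on $s$. For a subset $A$ of $\mathbb R^m$, $U$ or $\mathcal A_k$, the symbol $|A|$ denotes outer Lebesgue measure in that space. The sign $\lesssim$ hides a factor depending only on $m$.

Let $f_1,f_2:\mathbb R^m\to\mathbb R$ be convex and let $f:=f_1+f_2$. A *contact* is a triple $\gamma=(z,\ell_1,\ell_2)$ such that $\ell_i$ supports $f_i$ at $z$ for $i=1,2$ and $\ell_1-\ell_2\in\mathcal A_k$. We write
$$a(\gamma):=\ell_1-\ell_2,\qquad w(\gamma):=\nabla\ell_1+\nabla\ell_2\in\partial f(z),$$
$$E(f_1,f_2):=\{a(\gamma):\gamma\text{ is a contact}\}.$$
The contacts with $|z|\le R$ form a compact set $\Gamma_R$, so $E(f_1,f_2)$ is $\sigma$-compact. If $m=0$, it is a single point.

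Adding $|z|^2/2$ to both functions does not change $E(f_1,f_2)$. We say that the pair is *prepared* if this has been done. In that case $\psi:=f^*$ is finite and superlinear, and $\nabla\psi$ is $\frac12$-Lipschitz. For $0<\varepsilon\le1$ the sets
$$T(w)=T_\varepsilon(w):=\{\xi:\psi(w+\xi)+\psi(w-\xi)-2\psi(w)\le\varepsilon\}$$
are then compact, convex and symmetric, and they contain $\sqrt\varepsilon B$. In particular $T(w)$ contains half the sum of $T(w)\cap U$ and $\sqrt\varepsilon B\cap U^\perp$, so
$$\varepsilon^{q/2}\,|T(w)\cap U|\lesssim|T(w)|. \tag{3.1}$$
These sets are projections of Macbeath regions of the epigraph of $\psi$. The first two lemmas are a functional version of the cap covering of [7].

**Lemma 3.1** *Let the pair be prepared. Let $\gamma_0=(z_0,\ell_1^0,\ell_2^0)$ be a contact, and put $w_0:=w(\gamma_0)$ and $T:=T(w_0)$.*

(i) *$w_0+T\subseteq\partial_\varepsilon f(z_0)$.*

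(ii) *If $w\in w_0+\frac12T$, then $\frac14T\subseteq T(w)\subseteq2T$.*

(iii) *Let $\gamma=(z,\ell_1,\ell_2)$ be a contact with $w(\gamma)\in w_0+\frac12T$, and write $\ell_i-\ell_i^0=\langle y_i,\cdot-z_0\rangle-\beta_i$. Then*
$$y_i\in2T,\qquad 0\le\beta_i\le\varepsilon,\qquad \langle z-z_0,\xi\rangle\le2\varepsilon\quad(\xi\in T).$$

*Proof* Subtract $\ell_i^0$ from $f_i$ and move $z_0$ to the origin. Then $w_0=0$, $f_i\ge0=f_i(0)$ and $\psi\ge0=\psi(0)$. Hence $\psi\le\varepsilon$ on $T$, which is (i). For $w\in\frac12T$, convexity gives
$$\psi(w)+\psi(-w)\le\varepsilon/2. \tag{3.2}$$

(ii) If $\xi\in\frac12T$, then $\psi(w+\xi)+\psi(w-\xi)-2\psi(w)\le2\varepsilon$. The left-hand side is convex in $\xi$ and vanishes at $0$, so $\xi/2\in T(w)$. Conversely, let $\xi\in T(w)$. Adding the two inequalities $\psi(\pm\xi/2)\le\frac12\psi(w\pm\xi)+\frac12\psi(-w)$ and using (3.2), we obtain $\xi/2\in T$.

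(iii) Put $w:=y_1+y_2=w(\gamma)$. We have $-\beta_i=\ell_i(0)\le0$ and $\beta_1+\beta_2=\psi(w)\le\varepsilon$. Since $\ell_i\le f_i\le f$, we also have $\psi(y_i)\le\beta_i$. Using $-y_1=y_2-w$, we get
$$\psi(y_1/2)+\psi(-y_1/2)\le\tfrac12\big(\psi(y_1)+\psi(y_2)+\psi(-w)\big)\le\tfrac12\big(\psi(w)+\psi(-w)\big)\le\varepsilon.$$
Thus $y_1\in2T$, and likewise $y_2\in2T$. Finally $z\in\partial\psi(w)$, so $\langle z,\xi/2\rangle\le\psi(w+\xi/2)-\psi(w)\le\varepsilon$ for $\xi\in T$. ∎

**Lemma 3.2** *Let the pair be prepared and let $\Gamma'\subseteq\Gamma_R$. There are finitely many $\gamma_j\in\Gamma'$ such that, with $w_j:=w(\gamma_j)$ and $T_j:=T(w_j)$,*

(i) *the sets $w_j+\frac14T_j$ cover $w(\Gamma')$;*

(ii) *no point belongs to more than $288^m$ of the sets $W_j:=w_j+\frac12T_j$.*

*Proof* Put $\kappa:=1/36$. For $\gamma\in\Gamma_R$, the sets $w(\gamma)+\kappa T(w(\gamma))$ contain balls of radius $\kappa\sqrt\varepsilon$ and lie in the bounded set $\partial_1f(RB)$. Hence there is a finite maximal family $\gamma_j\in\Gamma'$ for which they are disjoint.

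Let $w\in w(\Gamma')$. Then $w+\kappa T(w)$ meets some $w_j+\kappa T_j$ at a point $p$. Lemma 3.1(ii) gives $T(w)\subseteq4T(p)\subseteq8T_j$, so $w\in w_j+9\kappa T_j$. This proves (i).

If $p\in W_j$, then by the same lemma $w_j+\kappa T_j$ lies in $p+4T(p)$ and has measure at least $(\kappa/2)^m|T(p)|$. Disjointness now gives (ii). ∎

**Proposition 3.1** *The Hausdorff dimension of $E(f_1,f_2)$ is at most $k+q/2$. In particular, $E(f_1,f_2)$ is null if $q\le1$.*

*Proof* Prepare the pair and apply Lemma 3.2 to $\Gamma_R$. Then $\sum_j|T_j|\lesssim|\partial_1f(RB)|$. Let $z_j$ be the base point of $\gamma_j$. If $w(\gamma)\in W_j$, then by Lemma 3.1(iii)
$$a(\gamma)-a(\gamma_j)=\langle u,\cdot-z_j\rangle-\beta\quad\text{with } u\in4T_j\cap U,\ |\beta|\le\varepsilon.$$
Since $T_j\supseteq\varepsilon B$ and $|z_j|\le R$, these functions can be covered by at most $c\,\varepsilon^{-k}|T_j\cap U|$ balls of radius $\varepsilon$, where $c$ depends only on $m$ and $R$. By (3.1), the set $a(\Gamma_R)$ is covered by $O(\varepsilon^{-k-q/2})$ such balls. ∎

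For $q=2$ this bound carries no information. We treat that case by induction on $k$. Call a contact *singular* if $f$ is not differentiable at its base point. The next lemma uses Zajíček's observation that such points lie on d.c. hypersurfaces [14], together with Hartman's method of composing d.c. functions [15].

**Lemma 3.3** *Let $q=2$. If $k\ge1$, assume that $E$ is null for every pair of convex functions on $\mathbb R^{k-1}\times\mathbb R^2$. Then, for every pair on $\mathbb R^k\times\mathbb R^2$, the set $\{a(\gamma):\gamma\text{ is singular}\}$ is null.*

*Proof* Fix $R$, a coordinate index $p$ and rationals $r_1<r_2$. Let $M$ be the compact set of those $z\in RB$ for which $\partial f(z)$ has elements with $p$-th coordinates $r_1$ and $r_2$. Countably many such sets cover the points of nondifferentiability, so it suffices to consider contacts based in $M$.

Write $z=(z_p,z')$ and define convex functions on $\mathbb R^{m-1}$ by
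$$\phi_i(z'):=\min_{|\tau|\le R}\big(f(\tau,z')-r_i\tau\big),\qquad i=1,2.$$
For $z\in M$ we have $\phi_i(z')=f(z)-r_iz_p$. Hence $z=\Phi(z')$, where
$$\Phi(z'):=(\phi(z'),z'),\qquad \phi:=\frac{\phi_1-\phi_2}{r_2-r_1}.$$
Put $\rho:=(\phi_1+\phi_2)/(r_2-r_1)$. Then $\rho+\lambda\phi$ is convex for $|\lambda|\le1$.

Now replace each $f_i$ by the supremum of the affine functions that support it on $RB$. This preserves the contacts under consideration. Let $L$ bound the slopes of these affine functions. For any one of them, say $\ell$, and for $|v|\le2L$, the function $\ell\circ\Phi+v\phi+3L\rho$ is convex. Taking suprema, we see that
$$\tilde f_1:=f_1\circ\Phi+3L\rho,\qquad \tilde f_{2,v}:=f_2\circ\Phi+v\phi+3L\rho$$
are convex.

Let $(z,\ell_1,\ell_2)$ be a contact with $z\in M$. Let $v$ be the coefficient of the $p$-th variable in $\ell_1-\ell_2$, and let $a'$ be the remaining affine function on $\mathbb R^{m-1}$. Then $|v|\le2L$. Choose $\tilde\ell$ supporting $\ell_1\circ\Phi+3L\rho$ at $z'$. Then $\tilde\ell$ supports $\tilde f_1$ at $z'$, and
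$$\tilde\ell-a'\le\ell_2\circ\Phi+v\phi+3L\rho\le\tilde f_{2,v},$$
with equality at $z'$. Consequently $a'\in E(\tilde f_1,\tilde f_{2,v})$.

If $z_p$ is a coordinate of $t$, then $v=0$, and Proposition 3.1 applies on $\mathbb R^k\times\mathbb R$. If $z_p$ is a coordinate of $s$, then for each fixed $v$ the possible $a'$ form a null set by hypothesis. The set of the functions $\ell_1-\ell_2$ in question is compact, so Fubini's theorem completes the proof. ∎

A compact set $\Lambda$ of triples $\gamma=(z,\ell_1,\ell_2)$, with $\ell_1,\ell_2$ affine, is called *normalized* if the following hold:

- $\ell_1-\ell_2\in\mathcal A_k$, $|z|\le2$, $|\nabla\ell_i|\le2\sqrt m$ and $|\ell_i(0)|\le1$ for each of its triples;
- $\ell_i'(z)\le\ell_i(z)$ for $i=1,2$ and any two of its triples $(z,\ell_1,\ell_2)$, $(z',\ell'_1,\ell'_2)$.

The maps $a(\gamma)$ and $w(\gamma)$ are defined by the same formulas as before.

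**Lemma 3.4** *Under the hypotheses of Lemma 3.3, for every $\theta>0$ there is $\delta>0$ with the following property. If $\Lambda$ is normalized, $Y\subseteq\Lambda$ is compact, and*
$$\big|\big(w(\gamma)+\tfrac14B\big)\setminus w(\Lambda)\big|\le\delta\qquad\text{for all }\gamma\in Y, \tag{3.3}$$
*then $|a(Y)|\le\theta$.*

*Proof* Otherwise there are $\Lambda_n$ and $Y_n$ that satisfy (3.3) with $\delta_n\to0$, while $|a(Y_n)|>\theta$. After passing to a subsequence, they converge in the Hausdorff metric to a normalized set $\Lambda$ and a compact set $Y\subseteq\Lambda$. Every neighbourhood of $a(Y)$ eventually contains $a(Y_n)$, so $|a(Y)|\ge\theta$. By (3.3),
$$w(\gamma)+\tfrac14B\subseteq w(\Lambda)\qquad\text{for all }\gamma\in Y. \tag{3.4}$$
Put $f_i:=\max\{\ell_i:(z,\ell_1,\ell_2)\in\Lambda\}$ and $f:=f_1+f_2$. Each element of $\Lambda$ is a contact of this pair. By Lemma 3.3 the singular ones contribute a null set to $a(Y)$.

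Let $\gamma_0\in Y$ be nonsingular, with base point $z_0=(s_0,t_0)$. By (3.4) and the upper semi-continuity of $\partial f$, there is an open cube $O$ about $z_0$ with $\partial f(O)\subseteq w(\Lambda)$. Given $z\in O$, choose $\gamma=(z',\ell_1,\ell_2)\in\Lambda$ with $w(\gamma)\in\partial f(z)$. Only one affine function of slope $w(\gamma)$ supports $f$, namely $\ell_1+\ell_2$, so it supports $f$ at $z$ too. Since $\ell_i\le f_i$, each $\ell_i$ supports $f_i$ at $z$. It follows that the Lipschitz function $h:=f_1-f_2$ has gradient in $U$ almost everywhere in $O$. Hence *$h$ is independent of $t$ on $O$*.

Both $f_1$ and $f_2$ are differentiable at $z_0$, so $a_0:=a(\gamma_0)$ is the first-order expansion of $h$ there. Choose $t_1\in\mathbb Q^2$ with $(s_0,t_1)\in O$, and let $\ell$ support $f_2(\cdot,t_1)$ at $s_0$. Then
$$f_1(s,t_1)-\ell(s)-a_0(s)\ge h(s,t_1)-a_0(s)=o(|s-s_0|).$$
The left-hand side is convex and vanishes at $s_0$, so it is nonnegative. Thus $a_0\in E(f_1(\cdot,t_1),f_2(\cdot,t_1))$. These countably many sets are null by Proposition 3.1 with $q=0$. Therefore $|a(Y)|=0$, a contradiction. ∎

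We can now prove the main result of this section.

**Theorem 3.1** *If $f_1,f_2$ are finite convex functions on $\mathbb R^k\times\mathbb R^2$, then $E(f_1,f_2)$ is a null subset of $\mathcal A_k$.*

*Proof* By induction on $k$ we may use Lemmas 3.3 and 3.4. Prepare the pair, fix $R$, and put $Z:=w(\Gamma_R)$, which is compact. Let $\theta>0$ and take $\delta$ from Lemma 3.4. For $\eta>0$ put $Z_\eta:=Z+\eta B$ and
$$\Gamma_{\eta,\varepsilon}:=\{\gamma\in\Gamma_R:T_\varepsilon(w(\gamma))\subseteq\eta B\}.$$
Apply Lemma 3.2 to $\Gamma_{\eta,\varepsilon}$, obtaining $\gamma_j=(z_j,\ell_1^j,\ell_2^j)$. Then $W_j\subseteq Z_\eta$. Define
$$\Lambda_j:=\{\gamma\in\Gamma_R:w(\gamma)\in W_j\},\qquad Y_j:=\{\gamma\in\Gamma_R:w(\gamma)\in w_j+\tfrac14T_j\}.$$
We claim that
$$|a(Y_j)|\lesssim\theta|T_j|+\delta^{-1}|W_j\setminus Z|. \tag{3.5}$$

By John's theorem there is an invertible linear map $Q$ with $B\subseteq QT_j\subseteq\sqrt mB$. Composing it with an orthogonal map, we may assume that $QU=U$. Transform each $(z,\ell_1,\ell_2)\in\Lambda_j$ into $(\hat z,\hat\ell_1,\hat\ell_2)$, where
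$$z=z_j+\varepsilon Q^{\mathsf T}\hat z,\qquad \hat\ell_i(\zeta):=\varepsilon^{-1}(\ell_i-\ell_i^j)(z_j+\varepsilon Q^{\mathsf T}\zeta).$$
In the notation of Lemma 3.1(iii), $\hat\ell_i=\langle Qy_i,\cdot\rangle-\beta_i/\varepsilon$. That lemma shows that the image $\hat\Lambda_j$ is normalized. The transformation sends $w$ to $Q(w-w_j)$, and it multiplies measure in $\mathcal A_k$ by $\varepsilon^{-1}|\det(Q|_U)|$. Since $Q(T_j\cap U)\supseteq B\cap U$, inequality (3.1) with $q=2$ gives
$$|a(Y_j)|\lesssim\varepsilon\,|T_j\cap U|\,|a(\hat Y_j)|\lesssim|T_j|\,|a(\hat Y_j)|.$$

For $\hat\gamma\in\hat Y_j$, the ball $w(\hat\gamma)+\frac14B$ lies in $Q(W_j-w_j)$. Also $w(\Lambda_j)=Z\cap W_j$. If $|\det Q|\,|W_j\setminus Z|\le\delta$, Lemma 3.4 therefore yields $|a(\hat Y_j)|\le\theta$. In the opposite case $|T_j|\lesssim|\det Q|^{-1}<\delta^{-1}|W_j\setminus Z|$, while $|a(\hat Y_j)|\lesssim1$. This proves (3.5).

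Summing (3.5) and using the bounded overlap of the sets $W_j$, we obtain
$$|a(\Gamma_{\eta,\varepsilon})|\lesssim\theta|Z_\eta|+\delta^{-1}|Z_\eta\setminus Z|. \tag{3.6}$$
The sets $\Gamma_{\eta,\varepsilon}$ increase as $\varepsilon\downarrow0$. Their union contains every nonsingular contact in $\Gamma_R$. This follows from Lemma 3.1(i), because at a point of differentiability the compact sets $\partial_\varepsilon f(z)$ decrease to a singleton. Outer measure is continuous along increasing sequences, and the singular contacts contribute a null set. Hence (3.6) holds with $a(\Gamma_R)$ on the left. Letting $\eta\to0$ gives $|a(\Gamma_R)|\lesssim\theta|Z|$. Since $\theta$ and $R$ are arbitrary, the theorem follows. ∎

**Remark 3.1** By Fubini's theorem, for almost every $u\in\mathbb R^k$ the Clarke critical values of $(f_1-f_2)(s,t)-\langle u,s\rangle$ on $\mathbb R^k\times\mathbb R^2$ form a null set. The case $k=0$ is the Morse–Sard theorem of [11, 12], which was not used above.

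## 4 Generic Equivalence of the BCQ and the PLV Property

**Theorem 4.1** *Let $C$ be finite-dimensional, let $V$ be a finite-dimensional space of continuous affine functions containing the constants, and let $d$ be given by (1.1).*

(i) *The critical perturbations in $V$ form a set of Hausdorff dimension at most $\dim V-1+\frac12\max\{d-1,0\}$.*

(ii) *If $d\le3$, they are contained in a $\sigma$-compact null set. Consequently, for all $a$ outside a meagre null subset of $V$, the equivalences (2.2) hold at every point of $\Sigma_a$.*

*Proof* We may assume that $0\in C$. Identify $Y:=\operatorname{span}C$ with $\mathbb R^k\times\mathbb R^d$ so that the subspace in (1.1) is $\{0\}\times\mathbb R^d$. Restriction to $Y$ maps $V$ linearly onto $\mathcal A_k$. By Proposition 3.1 and Theorem 3.1, it suffices to cover the restrictions of the critical perturbations by countably many sets $E(f_1,f_2)$ with $q\le\max\{d-1,0\}$. From now on $a$ denotes such a restriction.

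Let $F$ equal $G$ on $C$ and $+\infty$ on $Y\setminus C$, and let $x\in\Sigma_a$ be degenerate. An affine subspace of $Y^*$ that misses the origin lies in a hyperplane $\{\langle\cdot,e\rangle=1\}$. Hence the origin belongs to the affine hull of $P_a(x)|_Y\subseteq\partial F(x)-\nabla a$. Since $F(x)=a(x)$, the function $a$ belongs to the affine hull of the convex set of affine functions supporting $F$ at $x$. Therefore
$$a=(\mu+1)\ell-\mu\ell'$$
for two such functions $\ell,\ell'$ and a positive integer $\mu$. Let $R$ be an integer bounding their slopes.

Suppose first that $\ell-\ell'\in\mathcal A_k$. Then $\ell,\ell'\in\mathcal A_k$. Let $F_R$ be the supremum of the minorants of $F$ in $\mathcal A_k$ with slope at most $R$. It is a finite convex function on $\mathbb R^k$, and $\ell,\ell'$ both support it at the projection of $x$. Thus $a\in E((\mu+1)F_R,\mu F_R)$, with $q=0$.

Otherwise $\ell-\ell'$ depends on some coordinate $t_p$ of $\mathbb R^d$. The coefficient of $t_p$ parametrizes the line through $\ell$ and $\ell'$, and it vanishes at $a$. Choose $\ell_1,\ell_2$ on the segment $[\ell,\ell']$ whose coefficients $r_1,r_2$ are rational, have the same sign, and satisfy $0<|r_1|<|r_2|$. Then
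$$a=\mu_1\ell_1-\mu_2\ell_2,\qquad \mu_1:=\frac{r_2}{r_2-r_1}>0,\quad \mu_2:=\frac{r_1}{r_2-r_1}>0.$$
Let $F_{r,R}$ be the supremum of the affine functions $b$ of the remaining variables that have slope at most $R$ and satisfy $rt_p+b\le F$. For $r=r_i$ this is a finite convex function, and $\ell_i-r_it_p$ supports it at the projection of $x$. Hence $a\in E(\mu_1F_{r_1,R},\mu_2F_{r_2,R})$, with $q=d-1$.

Only countably many pairs have been used, which proves the required covering. The last assertion of (ii) follows from Proposition 2.1. ∎

Theorem 4.1 does not assert that the BCQ holds for most $a$. It says that, for most $a$, the BCQ holds at exactly the same points as the PLV property.

We turn to sharpness, taking $C=X$. Call $a$ *exceptional* if (SCI$_a$) satisfies the Slater condition and there is $x\in\Sigma_a$ at which the BCQ holds but the weak PLV property fails. Both chains in (2.2) break down at such a point, so an exceptional perturbation is critical.

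**Lemma 4.1** *Let $H_\lambda$, $1\le\lambda\le3$, be continuous convex functions on $X$ such that $\lambda\mapsto H_\lambda(x)$ is convex for each $x$. Put*
$$g_0:=H_1,\qquad g_j:=H_{2+1/j}-1/j^2\quad(j\ge1).$$
*Then $G=\sup_jg_j$ is continuous, and the supremum is attained everywhere. Moreover, $a$ is exceptional whenever there are $x\in X$ and $y\in X^*\setminus\{0\}$ such that*
$$H_\lambda(x)=a(x),\qquad\partial H_\lambda(x)=\{\nabla a+\lambda y\}\qquad(1\le\lambda\le3). \tag{4.1}$$

*Proof* Convexity in $\lambda$ gives $g_j\to H_2$ pointwise and
$$\max\{H_1,H_2\}\le G\le\max\{H_1,H_3\}. \tag{4.2}$$
In particular $G$ is continuous. At any point $z$, the supremum of the convergent sequence $g_j(z)$ is attained as soon as one term is at least the limit. If $H_1(z)\ge H_2(z)$, then $g_0(z)$ is such a term. Otherwise
$$g_j(z)\ge H_2(z)+\frac{H_2(z)-H_1(z)}{j}-\frac1{j^2}>H_2(z)$$
for large $j$.

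Under (4.1) we have $x\in\Sigma_a$, $I(x)=\{0\}$ and $D_a(x)=\{y\}$. By (4.2),
$$[1,2]\,y\subseteq\partial G(x)-\nabla a\subseteq[1,3]\,y. \tag{4.3}$$
Hence the Slater condition holds and the weak PLV property fails at $x$, while (2.1) gives the BCQ. ∎

**Theorem 4.2** *Let $C=X=\mathbb R^n$, and let $V$ be as in Theorem 4.1 with $d\ge1$. There is a countable system of convex functions with Lipschitz gradients, whose supremum is continuous and everywhere attained, such that*

(i) *if $d\le3$, the exceptional perturbations in $V$ form a set of Hausdorff dimension exactly $\dim V-1+\frac12(d-1)$;*

(ii) *if $d\ge4$, every $a\in V$ is exceptional.*

*Proof* Put $q:=d-1$. We first recall a construction in the spirit of Whitney's example [16]. It gives a function $h$ on $\mathbb R^q$ with 1-Lipschitz gradient whose set $\Delta$ of critical values has dimension at least $q/2$ if $q\le2$, and equals $\mathbb R$ if $q\ge3$. For $q=0$ take $h=0$.

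Let $q\ge1$ and $0<\rho<1/2$. On the Cantor set $\{\sum_{j\ge1}\epsilon_j\rho^j:\epsilon_j\in\{0,1\}\}$ define
$$\varphi\Big(\sum_j\epsilon_j\rho^j\Big):=\sum_j\epsilon_j\rho^{2j}.$$
Then $|\varphi(\tau)-\varphi(\tau')|\le c_\rho|\tau-\tau'|^2$. By Whitney's extension theorem [17, Chapter VI], $\varphi$ extends to $\mathbb R$ with a Lipschitz derivative that vanishes on the Cantor set. On a compact set of its critical points, the function $\sum_{p=1}^q2^{p-1}\varphi(t_p)$ takes all values in
$$\Delta_\rho:=\Big\{\sum_{j\ge1}n_j\rho^{2j}:n_j\in\{0,1,\dots,2^q-1\}\Big\}.$$
For $q\le2$ this is a self-similar set of dimension $q\log2/\log\rho^{-2}$, which tends to $q/2$ as $\rho\to1/2$. For $q\ge3$ and $\rho=2^{-q/2}$ it is $[0,1]$.

After adding an arbitrary integer to the function, we can cut it off outside the compact set and dilate the variable. This makes it compactly supported with 1-Lipschitz gradient and preserves the critical values just found. A locally finite sum of translates of countably many such functions, with disjoint supports, is the required $h$.

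Choose coordinates $(s,t,r)\in\mathbb R^k\times\mathbb R^q\times\mathbb R$ in which $V=\mathcal A_k$. Apply Lemma 4.1 to the convex functions
$$H_\lambda(s,t,r):=|s|^2+h(t)+\lambda(r+|t|^2).$$
Let $s_0\in\mathbb R^k$ and $\nabla h(t_0)=0$. Then (4.1) holds with
$$x=(s_0,t_0,-|t_0|^2),\qquad y=(0,2t_0,1),\qquad a=2\langle s_0,\cdot\rangle-|s_0|^2+h(t_0).$$
Thus the exceptional set contains the image of $\mathbb R^k\times\Delta$ under a diffeomorphism of $\mathbb R^{k+1}$ onto $V$. This proves (ii) and the lower bound in (i). The upper bound is Theorem 4.1(i). ∎

In infinite dimensions no family of affine perturbations is large enough to reach all systems, at least in the reflexive setting of [3]. Failures of Sard's theorem in infinite dimensions go back to Kupka [18], and the tree coding below is of the kind used to build smooth functions with large sets of derivatives; cf. [19].

**Theorem 4.3** *Let $C=X$ be an infinite-dimensional reflexive space. There is a countable system of Lipschitz convex functions, whose supremum is continuous and everywhere attained, for which every continuous affine function $a$ with $\|a\|:=|a(0)|+\|\nabla a\|\le1$ is exceptional.*

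*Proof* Let $\kappa$ be the density character of $X$, which is also that of $X^*$. There is a biorthogonal system $(e_\nu,e_\nu^*)$ of cardinality $\kappa$ with $\|e_\nu\|=1$ and $\|e^*_\nu\|\le4$. Indeed, suppose that fewer than $\kappa$ pairs have been chosen, and let $X_0$ be the closed span of the $e_\nu$. By reflexivity, $\bigcap_\nu\ker e^*_\nu$ is infinite-dimensional with density character $\kappa$. Its unit sphere therefore contains a $\frac34$-separated set of cardinality $\kappa$. Some member of this set has distance at least $\frac14$ from $X_0$, since $X_0$ has no bounded $\frac14$-separated subset of cardinality $\kappa$. The Hahn–Banach theorem then supplies the next pair.

Let $\mathcal D$ be a dense subset, of cardinality $\kappa$, of the ball $\{\|a\|\le1\}$. Index the biorthogonal system by the nonempty finite sequences in $\mathcal D$. For $\sigma=(\sigma_1,\sigma_2,\dots)\in\mathcal D^{\mathbb N}$ write $\sigma|j:=(\sigma_1,\dots,\sigma_j)$ and put
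$$a_\sigma:=\sum_{j\ge1}4^{1-j}\sigma_j,\qquad x_\sigma:=\sum_{j\ge1}2^{-j}e_{\sigma|j},\qquad b_\sigma:=16\Big(\sum_{j\ge1}2^{-j}e^*_{\sigma|j}-\frac13\Big).$$
By successive approximation, every $a$ with $\|a\|\le1$ equals some $a_\sigma$. We have $\|x_\sigma\|\le1$, $b_\sigma(x_\sigma)=0$ and $\nabla b_\sigma\ne0$. The functions
$$H_\lambda:=\sup_\sigma(a_\sigma+\lambda b_\sigma)$$
are Lipschitz and convex, and they are convex in $\lambda$.

If $\tau$ and $\sigma$ first differ at position $j$, then
$$b_\tau(x_\sigma)=-\tfrac{64}3\,4^{-j},\qquad\|a_\tau-a_\sigma\|\le\tfrac{32}3\,4^{-j},\qquad\|\nabla b_\tau-\nabla b_\sigma\|\le256\cdot2^{-j}.$$
Hence there is an absolute constant $c$ such that, for $1\le\lambda\le3$ and $v\in X$,
$$(a_\tau+\lambda b_\tau-a_\sigma-\lambda b_\sigma)(x_\sigma+v)\le-4^{-j}+2c\,2^{-j}\|v\|\le c^2\|v\|^2.$$
Therefore $0\le(H_\lambda-a_\sigma-\lambda b_\sigma)(x_\sigma+v)\le c^2\|v\|^2$. This gives (4.1) with $a=a_\sigma$, $x=x_\sigma$ and $y=\nabla b_\sigma$, and Lemma 4.1 applies. ∎

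## 5 Applications to Best Approximation and to Convex Surfaces

For a fixed convex objective, the optimal value is a convex function of the right-hand side, so it has at most countably many kinks. For $d\le3$, Theorem 4.1 provides a single null set that serves all differentiable objectives at once.

**Corollary 5.1** *Under the assumptions of Theorem 4.1, let $d\le3$. Then almost every $a\in V$ has the following property. For every continuous, convex, Gâteaux differentiable function $\varphi$ that attains its minimum on $K_a$, the function*
$$v(\tau):=\inf\{\varphi(z):z\in K_{a+\tau}\}$$
*is differentiable at $0$. In particular, if $X$ is smooth and $K_a\ne\emptyset$, then $\tau\mapsto\operatorname{dist}(x,K_{a+\tau})^2$ is differentiable at $0$ for every $x\in X$.*

*Proof* Let $a$ be regular and let $x_0$ be a minimizer. The Slater condition holds, either because $G(x_0)<a(x_0)$ or by Proposition 2.1. Hence the convex function $v$ is finite near $0$, and $-\partial v(0)$ is the nonempty set of those $\lambda\ge0$ for which
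$$\lambda(G-a)(x_0)=0,\qquad-\varphi'(x_0)\in N_C(x_0)+\lambda(\partial G(x_0)-\nabla a).$$
If $x_0\notin\Sigma_a$, then $\lambda=0$. Otherwise $\lambda=-\langle\varphi'(x_0),e\rangle$, with $e$ as in Definition 2.2. Thus $\partial v(0)$ is a singleton. For the last assertion take $\varphi=\|x-\cdot\|^2$. ∎

**Remark 5.1** The restriction $d\le3$ is needed. For the system of Theorem 4.2(ii) and any $a\in V$, take $x$ and $y$ as in (4.3), and let $\varphi=\frac12|\cdot-x-y|^2$. Then $x$ is a minimizer, and both $1$ and $\frac12$ are multipliers.

Finally, let $\Omega\subseteq\mathbb R^N$ be a convex body and let $L$ be a linear subspace with $\dim L\ge2$. Denote by $S(\Omega,L)$ the set of unit vectors of $L$ that are parallel to a nondegenerate segment of $\Omega$ lying in a supporting hyperplane not parallel to $L$. The passage between segments and pairs of convex functions in the next proof is that of Pavlica and Zajíček [10].

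**Theorem 5.1** *If $L$ has codimension at most two, then $S(\Omega,L)$ is a null subset of the unit sphere of $L$. If $L$ has codimension at least three, this fails for some $\Omega$.*

*Proof* Write $\dim L=k+2$ and $N=k+2+q$. Choose orthonormal coordinates in which $L$ is spanned by the first $k+2$ basis vectors. Consider a segment with direction $v\in S(\Omega,L)$, and let $\nu$ be the outer normal of the corresponding hyperplane. The vector $v$ and the projection of $\nu$ onto $L$ are nonzero and orthogonal. After one of finitely many signed permutations of the coordinates of $L$, and a rescaling of $\nu$, we may therefore assume that $v_1\ne0$ and $\nu=(\nu_1,1,z)$ with $z\in\mathbb R^k\times\mathbb R^q$.

Identify a point $(r,\beta,y)$ with the pair $(r,\ell)$, where $\ell=\beta+\langle y,\cdot\rangle$. Then $\nu$ acts as $(r,\ell)\mapsto\nu_1r+\ell(z)$. The segment contains two points $(r_1,\ell_1)$ and $(r_2,\ell_2)$ with rational $r_1>r_2$. Each $\ell_i$ supports the convex function
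$$F_{r_i}:=\max\{\ell:(r_i,\ell)\in\Omega\}$$
at $z$. Moreover $\ell_1-\ell_2\in\mathcal A_k$, because $v\in L$. Hence $\pm v$ is the normalization of $(r_1-r_2,a)$ for some $a\in E(F_{r_1},F_{r_2})$. Normalization is a smooth map from $\mathcal A_k$ into the $(k+1)$-dimensional unit sphere of $L$. The first assertion thus follows from Proposition 3.1 and Theorem 3.1.

For $q\ge3$ take $h$ from the proof of Theorem 4.2, and put $f_1:=|s|^2+h(t)+|t|^2$ and $f_2:=|t|^2$. Then $E(f_1,f_2)=\mathcal A_k$. Let $\Omega$ be the convex hull of all points $(1,\ell_1)$ and $(0,\ell_2)$, where $\ell_i$ is an affine minorant of $f_i$ with coefficients bounded by $R$. If such $\ell_1,\ell_2$ form a contact at $z$, the segment joining $(1,\ell_1)$ to $(0,\ell_2)$ is parallel to $L$. It lies in the supporting hyperplane with normal $(f_2(z)-f_1(z),1,z)$. For large $R$ the directions of these segments have positive measure. ∎

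**Remark 5.2** Codimensions zero and one are the theorems of [7] and [9]. Codimension two in $\mathbb R^4$ corresponds to the planar Morse–Sard theorem of [11, 12], and the counterexample is Whitney's, transported by the method of [10]. The case that appears to be new is codimension two in $\mathbb R^N$ for $N\ge5$.
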